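# DP-CUT: Near-Optimal Sampling for Select-Join-Aggregate Queries with User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the join result makes Select-Join-Aggregate (SJA) queries cheaper to answer under user-level differential privacy (DP). For scalar queries, the DP-S4S mechanism of Qiu, Xiao and Yang adds a sampling error but, at high enough sample rates, no extra privacy noise. For vector (GROUP BY) queries its noise grows as the sample rate $q$ falls, and stronger amplification was left open.

We obtain this amplification. Consider a query with $d$ groups, $n$ join tuples and $L_2$ downward sensitivity $\mathrm{DS}$. Our $(\varepsilon,\delta)$-DP mechanism, DP-CUT, reads only the sample, runs in time near-linear in $qn+d$, and has $L_2$ error
$$\tilde O\left(\sqrt{n/q}+\sqrt d\,(\mathrm{DS}+1/q)/\varepsilon^{3/2}\right).$$
One scan of the join removes the first term. The previous bound for vector queries, $\tilde O(\sqrt d\,\mathrm{DS}/\varepsilon^2)$, required solving quadratically constrained programs on the entire join.

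We also prove a lower bound of $\tilde\Omega(\sqrt{n/q}+\sqrt d\,(\mathrm{DS}+1/q)/\varepsilon)$ for every mechanism that sees only the sample and protects users with $1/q$ tuples. Up to logarithmic factors, DP-CUT is therefore optimal in $n$, $q$, $d$ and $\mathrm{DS}$. When each tuple has one contributor, its exponent $3/2$ drops to $1$, which is optimal as well.

## 1 Introduction

*Differential privacy* [10] limits what a published answer reveals about any individual. In a relational database an individual owns many records, and a join combines the records of several individuals. The appropriate guarantee is then *user-level* DP, which hides everything that one user contributes.

This paper studies *Select-Join-Aggregate* queries under that guarantee. Accurate mechanisms for them rely on *truncation*: they cap the influence of each user and add noise proportional to the cap. R2T [8] does this for scalar queries, and PMSJA [9] for vector queries. Their error is governed by the *downward sensitivity* $\mathrm{DS}$, the largest contribution of a user who is actually present. Both solve optimization problems as large as the join.

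DP-S4S [19] reduces this cost by keeping each join tuple with probability $q$ and truncating the sample. Its main utility theorem concerns scalar queries. Sampling shrinks a heavy user's contribution by a factor of about $q$, which pays for rescaling the answer by $1/q$.

This cancellation fails for vectors. A user with one tuple in each of $d$ groups has a contribution of norm $\sqrt d$ in the join. In the sample its norm is about $\sqrt{qd}$, rather than $q\sqrt d$. Noise calibrated to the sample is thus too large by a factor of $1/\sqrt q$ after rescaling. The authors of [19] observe the growing noise in their experiments and ask for better amplification.

We answer this with *Collision-guided User Truncation* (DP-CUT), which calibrates noise to contributions in the *unseen full join*. It rests on three steps.

1. With Poisson sampling and Poisson noise, the output distribution depends only on the truncated answer over the full join.
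2. A user's squared norm in the full join can be estimated from *collisions*, which are pairs of that user's sampled tuples lying in the same group.
3. We bound collisions through a strongly convex program. Its solution is stable, so it cannot overfit the sample. The same stability improves the dependence on $\varepsilon$, and the program can be solved in near-linear time.

Table 1 summarizes the results.

| Mechanism | $L_2$ error, up to logarithms | Computation |
|---|---|---|
| PMSJA [9] | $\sqrt d\,\mathrm{DS}/\varepsilon^2$ | QCQPs on $n$ tuples |
| DP-S4S [19, App. F] | $\sqrt{n/q}+\sqrt d\,\mathrm{DS}\,(1+d^{1/4}/q)\cdot\mathrm{Err}$ | QCQPs on $qn$ tuples |
| DP-CUT, sample only | $\sqrt{n/q}+\sqrt d\,(\mathrm{DS}+1/q)/\varepsilon^{3/2}$ | $\tilde O(qn+d)$ |
| DP-CUT, one scan | $\sqrt d\,(\mathrm{DS}+1/q)/\varepsilon^{3/2}$ | $O(n)+\tilde O(qn+d)$ |
| Lower bound, sample only | $\sqrt{n/q}+\sqrt d\,(\mathrm{DS}+1/q)/\varepsilon$ | any |

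*Table 1. Vector queries with a constant number of contributors per tuple. QCQP stands for quadratically constrained quadratic program. Err is the noise multiplier of the smooth sensitivity mechanism in [19], for which no closed form is given there.*

The results also bear on scalar queries. The one-scan variant removes the $\sqrt{n/q}$ term of DP-S4S while still optimizing only over a sample. The lower bound shows that the scalar theorem of [19] needs an additional term at low sample rates, and in one such regime we determine the optimal error up to a constant.

Our contribution is theoretical. The constants are large, and we report no experiments. A gap of $\varepsilon^{-1/2}$ remains when tuples have several contributors.

## 2 Background

Section 2.1 lists the privacy tools we use, Section 2.2 defines the problem, and Section 2.3 discusses earlier mechanisms.

### 2.1 Differential Privacy

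Two distributions are *$(\varepsilon,\delta)$-close* if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for every event $O$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two neighboring instances are $(\varepsilon,\delta)$-close. We write $\mathrm D_\alpha$ for Rényi divergence of order $\alpha$.

**Lemma 2.1 (Standard Tools [10, 17]).**

1. If $|E-E'|\le c$, then $E+\mathrm{Lap}(c/\varepsilon)$ and $E'+\mathrm{Lap}(c/\varepsilon)$ are $(\varepsilon,0)$-close.
2. (Sparse vector.) Fix $\theta$, draw $\nu\sim\mathrm{Lap}(2c/\varepsilon)$, and report the first $i$, if any, with $E_i+\mathrm{Lap}(4c/\varepsilon)\le\theta+\nu$. On two sequences that differ by at most $c$ in each entry, the reports are $(\varepsilon,0)$-close.
3. If $\mathrm D_\alpha\le\rho$ in both directions, the distributions are $(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-close.
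4. $\mathrm D_\alpha(\mathcal N(\mu,\sigma^2I)\,\|\,\mathcal N(\mu',\sigma^2I))=\alpha\|\mu-\mu'\|_2^2/(2\sigma^2)$.

### 2.2 SJA Queries with User-Level DP

**SJA queries.** We use the model of [19]. The join result is a set $T$ of $n$ tuples. Each tuple $t$ has a group $j(t)\in[d]$, a weight $w_t\in[0,1]$, and a nonempty set $U(t)$ of at most $l$ contributing users. Any $d$ scalar queries fit this form, by taking the disjoint union of their join results. Write $T_v=\{t\in T:v\in U(t)\}$. The answer and the downward sensitivity are
$$F(T)=\sum_{t\in T}w_t\,e_{j(t)}\in\mathbb R^d,\qquad \mathrm{DS}=\max_v\|F(T_v)\|_2 .$$

**User-level DP.** Instances $T$ and $T'$ are neighbors if $T\setminus T_u=T'\setminus T'_u$ for some user $u$, the *witness*. As in [19], a public number $\Delta$ bounds the tuples per user. We also assume a public upper bound $m$ on the number of users, such as the size of the key domain. Both enter our upper bounds only through logarithms.

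**Sampling.** A *$q$-sample* $S$ contains each tuple independently with probability $q$. A mechanism is *sample-only* if it accesses $T$ only through $S$. Its privacy and accuracy are measured over both the sampling and its own randomness.

The notation $\tilde O$ hides factors polynomial in $l$ and polylogarithmic in $m,\Delta,d,1/\varepsilon,1/\delta$ and the inverse failure probability $1/\beta$. Running times count operations on reals, including exponentials and draws from standard distributions.

### 2.3 Existing Solutions

**R2T [8] and PMSJA [9].** R2T applies the truncation linear program of [16] at geometrically increasing thresholds, and attains error $\tilde O(\mathrm{DS}/\varepsilon)$ for $d=1$. PMSJA removes users fractionally through a QCQP and selects the threshold with the sparse vector technique. It then calibrates noise to a private bound on local sensitivity. That bound is linear in the number of removed users, which is $\tilde O(1/\varepsilon)$, so the error is $\tilde O(\sqrt d\,\mathrm{DS}/\varepsilon^2)$. We keep this outline, but our bound grows with the square root of that number.

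**S&E [11] and DP-S4S [19].** S&E samples users, whereas DP-S4S samples tuples. For $d=1$ and pure DP, Lemma 3.3 of [19] states the error bound
$$\tilde O\left(\sqrt{n/q}+1/q+\big(\tau^*+\sqrt{\tau^*/q}\big)/\varepsilon\right),\qquad \tau^*=\max_v|T_v|. \tag{1}$$
For vectors, Lemma 4.2 of [19] gains privacy only from the event that no tuple of the witness is sampled. This gain vanishes when $\Delta\gg1/q$.

**Amplification for groups [12, 15, 21].** Sharp bounds are known for subsampled mechanisms that protect groups of a given size. In our setting that size is $\Delta$, which can be far larger than $\mathrm{DS}$.

**Fast node-private mechanisms [1, 5].** For graphs ($l=2$), Aden-Ali et al. give a near-linear-time projection and Lipschitz extension, and leave hypergraphs open. They, and Bobocea and Smith, apply these tools to vector sums. Their noise has the optimal dependence on $\varepsilon$. However, it scales with the maximum degree, which for grouped counts can be $\sqrt d\cdot\mathrm{DS}$, and they read every edge.

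## 3 DP-CUT for Scalar and Vector Queries

DP-CUT splits the sample into a *pilot* and an independent *main sample*. The pilot determines a retention probability for every tuple of $T$, sampled or not. The main sample then estimates the truncated answer.

Section 3.1 describes the split and the noise. Section 3.2 defines the truncation, and Section 3.3 transfers its guarantee from the pilot to the full join. Section 3.4 assembles the mechanism, and Section 3.5 analyzes it.

Throughout, $0<\varepsilon\le1$ and $0<\beta,\delta\le1/2$. We use the public parameters
$$\eta=\frac q2,\qquad \varepsilon_1=\frac\varepsilon3,\qquad \zeta=\frac{\min\{\beta,\delta\}}8,\qquad N=\frac{m\Delta}{\zeta},\qquad p=\lceil5\ln(70lN^2)\rceil,$$
and the candidate thresholds $\tau_i=2^i\tau_0$ for $0\le i\le\lceil\log_2\Delta\rceil$, where
$$\tau_0=6144\,l^2\ln(2m+1)+12\lceil\ln(m/\zeta)\rceil .$$

### 3.1 Sample and Add Poisson Noise

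For $t\in S$, set $(A_t,B_t)=(a,b)\ne(0,0)$ with probability
$$\tfrac1q\Pr[\mathrm{Poi}(\eta w_t)=a]\cdot\Pr[\mathrm{Poi}(\eta w_t)=b].$$
These probabilities sum to $(1-e^{-qw_t})/q\le1$. With the remaining probability, and for every $t\notin S$, set $(A_t,B_t)=(0,0)$. Over the randomness of $S$, all the variables $A_t$ and $B_t$ are then independent, with law $\mathrm{Poi}(\eta w_t)$.

The pilot $A$ holds $A_t$ copies of each $t$, and the main sample $B$ holds $B_t$ copies. We call these copies *points*.

Suppose that $A$ determines retention probabilities $x_t\in[0,1]$. Keep each copy of $t$ in $B$ with probability $x_t$, count the survivors in each group, and add independent $\mathrm{Poi}(\sigma^2)$ noise to each count. Given $A$, the results are independent $\mathrm{Poi}(\mu_j+\sigma^2)$ variables, where
$$\mu=\eta\sum_{t\in T}x_tw_te_{j(t)}. \tag{2}$$
This sum ranges over the full join. Poisson noise has been used for privacy before, for example in [13]. Here it makes $\mu$ the only quantity whose sensitivity matters.

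**Lemma 3.1 (Vector Amplification).** *Let $\mu,\mu'\in\mathbb R^d_{\ge0}$ satisfy $\|\mu-\mu'\|_2\le\kappa$, where $\kappa\ge1$. Let $\sigma=3\kappa\sqrt{\ln(1/\zeta)}/\varepsilon_1$. Then $\bigotimes_j\mathrm{Poi}(\mu_j+\sigma^2)$ and $\bigotimes_j\mathrm{Poi}(\mu'_j+\sigma^2)$ are $(\varepsilon_1,\zeta)$-close. So are $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu',\sigma^2I)$.*

*Proof.* Put $\alpha=1+2\ln(1/\zeta)/\varepsilon_1$. Then $2\le\alpha\le3\ln(1/\zeta)/\varepsilon_1$ and $\alpha\kappa\le\sigma^2$. In one coordinate, write the two means as $b$ and $a=b(1+y)$. We have $b\ge\sigma^2$ and $|y|\le1/\alpha$. Direct summation and Taylor's theorem give
$$\mathrm D_\alpha(\mathrm{Poi}(a)\|\mathrm{Poi}(b))=b\,\frac{(1+y)^\alpha-1-\alpha y}{\alpha-1}\le\frac{e\alpha}2\,by^2\le\frac{e\alpha(a-b)^2}{2\sigma^2}.$$
The sum over coordinates is at most $e\alpha\kappa^2/(2\sigma^2)\le\varepsilon_1/2$. The same bound holds in the other direction and for the Gaussians. Apply Lemma 2.1(3). ∎

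### 3.2 Truncation by Collisions

A *collision at user $v$* is an ordered pair of distinct pilot points that lie in the same group and both have $v$ as a contributor. The expected number of collisions at $v$ is exactly $\eta^2\|F(T_v)\|_2^2$. This is the classical collision estimator of an $L_2$ norm [14].

We give each user a removal level $r_v\in[0,2]$. For a tuple or point $t$, write $r(t)=\sum_{v\in U(t)}r_v$. Collisions are discounted by the Szász smoothing [22] of the hinge $(1-s)_+$:
$$h(s)=\mathbf E\,(1-Z_s/p)_+,\qquad Z_s\sim\mathrm{Poi}(ps).$$
Differentiating gives $h'(s)=-\Pr[Z_s\le p-1]$ and $h''(s)=p\Pr[Z_s=p-1]$. Hence $h$ is convex and decreasing, $h(0)=1$, and
$$h(s)\ge1-s,\qquad |h'|\le ph,\qquad h''\le p|h'|,\qquad h(2)\le(2/e)^p. \tag{3}$$
The last inequality is the Chernoff bound for $\Pr[Z_2\le p]$.

For a threshold $\tau\ge1$, we minimize
$$\Psi_A(r)=\sum_v\left(\frac{C_v(r)}{\tau^2}\right)^p+\sum_v\left(r_v+\frac{r_v^2}2\right),\qquad C_v(r)=\sum_{\text{collisions }(a,a')\text{ at }v}h\big(r(a)+r(a')\big). \tag{4}$$
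The first sum is convex and nonincreasing in each coordinate, so $\Psi_A$ is 1-strongly convex. Call $r$ a *solution* if $\Psi_A(r)\le\min\Psi_A+1$. Users absent from the pilot are assigned $r_v=0$, which is optimal for them.

Strong convexity is a familiar source of stability [6], and convex programs were used for node privacy in [20]. The next lemma adapts these ideas to (4).

**Lemma 3.2 (Stability).** *Let $|A|\le N$, and let $r$ be a solution.*

1. *$C_v(r)\le2\tau^2$ for every user $v$.*
2. *For any user $u$, let $A^{-u}$ be the pilot without the points of $u$. Let $r^0$ be the exact minimizer of $\Psi_{A^{-u}}$, and let $V_0$ be its value. Then $V_0\le\Psi_A(r)\le V_0+6$ and $\|r-r^0\|_2^2\le12$.*

*Proof.* There are at most $lN^2$ collisions, summed over all users. Put $\xi=lN^2h(2)$. Since $p(2/e)^p\le4e^{-p/5}$, we have $p\xi\le1/17$.

(1) Raise $r_v$ to 2. This increases the second sum of (4) by at most 4. It brings the $v$-th term of the first sum below 1 and increases no other term. As $r$ is a solution, $(C_v(r)/\tau^2)^p\le6$. The claim follows because $p\ge3$.

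(2) We have $r^0_u=0$. Consider $\Psi_A(r^0+2e_u)$. The second sum grows by 4 relative to $\Psi_{A^{-u}}(r^0)$. Collisions within $A^{-u}$ keep their weights, and every other collision has weight at most $h(2)$.

Let $c_v$ be the value of $C_v(r^0)/\tau^2$ on $A^{-u}$. Passing to $A$ increases it by some $\xi_v\ge0$, with $\sum_v\xi_v\le\xi$. The argument for (1), applied to $A^{-u}$, gives $c_v^p\le6$. So the first sum grows by at most
$$\sum_vp\,\xi_v(c_v+\xi_v)^{p-1}\le6p\xi(1+\xi)^p\le6e/17<1.$$
Thus $\min\Psi_A\le V_0+5$. Since $\Psi_{A^{-u}}\le\Psi_A$ pointwise, strong convexity gives
$$V_0+\tfrac12\|r-r^0\|_2^2\le\Psi_{A^{-u}}(r)\le\Psi_A(r)\le V_0+6.\qquad∎$$

There may be quadratically many collisions, but the program can be solved without listing them. Appendix B.1 proves the following.

**Lemma 3.3 (Fast Solver).** *There is a deterministic algorithm that runs in time $O(l^2p^4\log(2m)\,|A|)$ and returns a solution whenever $|A|\le N$. If $l=1$, its output $r_v$ depends only on the points of $v$.*

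From a solution $r$ we define
$$\hat r_v=(8r_v-1/l)_+,\qquad x_t=(1-\hat r(t))_+,\qquad E=\Psi_A(r). \tag{5}$$
Since $\hat r(t)\ge8r(t)-1$ and $\|r\|_1\le E$,
$$x_t>0\ \Rightarrow\ r(t)<\tfrac14,\qquad |\operatorname{supp}\hat r|\le8lE,\qquad \|\hat r\|_1\le8E. \tag{6}$$

### 3.3 From the Pilot to the Full Join

Lemma 3.2 controls collisions in the pilot. Privacy requires control of
$$P_v=\eta\,F(\{t\in T_v:x_t>0\}),$$
which involves tuples that the mechanism has not seen. For a fixed set of tuples, the following bounds relate the two quantities. They do not depend on $d$, and they are proved in Appendix B.2.

**Lemma 3.4 (Collision Tails).** *Let $Y_j\sim\mathrm{Poi}(\lambda_j)$ be independent. Put $X=\sum_jY_j(Y_j-1)$ and $\nu=\|\lambda\|_2$.*

1. *If $\nu\ge2$, then $\Pr[X\le\nu^2/32]\le e^{-\nu/32}$.*
2. *For every integer $k\ge1$, $\Pr[X>e(\nu+2k)^2]\le e^{-k}$.*

The retained set is not fixed, because it was chosen to have few collisions. A union bound over all ways to remove $\tilde O(1/\varepsilon)$ users would cost a further factor of $1/\varepsilon$. We avoid this by comparing $r$ with the minimizer obtained without $v$. That minimizer is independent of the points of $v$, and $r$ lies within constant distance of it.

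Call the pilot *faithful* if $|A|\le N$ and, for every candidate threshold $\tau$, the computed solution satisfies $\|P_v\|_2\le16\tau$ for all $v$.

**Lemma 3.5 (Faithfulness).** *On every instance, the pilot is faithful with probability at least $1-2\zeta$.*

*Proof.* Markov's inequality gives $\Pr[|A|>N]\le\zeta$.

Fix $v$ and $\tau$, and condition on $A^{-v}$. This fixes the minimizer $r^0$ of $\Psi_{A^{-v}}$. For each integer vector $z$ indexed by users, with $\|z\|_1\le3072l^2$, define
$$Q_z=\Big\{t\in T_v:\ r^0(t)+\frac{z(t)}{16l}\le\frac5{16}\Big\}.$$
There are at most $(2m+1)^{3072l^2}$ such vectors. The pilot points from $Q_z$ have independent Poisson group counts, with mean vector $\eta F(Q_z)$.

Call $z$ *misleading* if $\eta\|F(Q_z)\|_2>16\tau$ but these points form at most $8\tau^2$ collisions at $v$. By Lemma 3.4(1), this has probability at most $e^{-\tau/2}$. Over all $v$, $\tau$ and $z$, the probability of a misleading vector is at most
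$$2m\,(2m+1)^{3072l^2}e^{-\tau_0/2}\le\zeta.$$

Now suppose that $|A|\le N$ and no vector is misleading. Let $z$ be $16l(r-r^0)$ with each entry rounded toward zero. Lemma 3.2(2) gives $\|z\|_1\le\|z\|_2^2\le3072l^2$. Also, $r^0(t)+z(t)/(16l)$ is within $1/16$ of $r(t)$ for every $t$. Hence
$$\{t\in T_v:r(t)\le\tfrac14\}\subseteq Q_z\subseteq\{t\in T_v:r(t)\le\tfrac38\}.$$

By the second inclusion, each collision at $v$ among points of $Q_z$ contributes at least $h(3/4)\ge1/4$ to $C_v(r)$. Lemma 3.2(1) therefore allows at most $8\tau^2$ of them. As $z$ is not misleading, $\eta\|F(Q_z)\|_2\le16\tau$. The first inclusion and (6) now give $\|P_v\|_2\le16\tau$. ∎

**Lemma 3.6 (Sensitivity).** *Let $T,T'$ be neighbors with witness $u$. Let $A,A'$ be faithful pilots for them with $A^{-u}=A'^{-u}$. For every candidate $\tau$, we have $|E-E'|\le6$ and $\|\mu-\mu'\|_2\le\kappa(\tau,E)$, where*
$$\kappa(\tau,E)=\begin{cases}32\,\tau,&l=1,\\ 7200\,\tau\sqrt{l(E+3)},&l\ge2.\end{cases}$$

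*Proof.* Apply Lemma 3.2(2) to both pilots, which share $r^0$ and $V_0$. This gives $|E-E'|\le6$ and $\|r-r'\|_2\le2\sqrt{12}<7$. Thus $\|\hat r-\hat r'\|_2\le56$. By (6), the vector $\hat r-\hat r'$ has at most $16l(E+3)$ nonzero entries. Cauchy–Schwarz yields
$$\|\hat r-\hat r'\|_1\le224\sqrt{l(E+3)}.$$

Consider a tuple $t$ that does not involve $u$. The difference $|x_t-x'_t|$ is at most $\sum_{v\in U(t)}|\hat r_v-\hat r'_v|$, and it is zero unless $x_t>0$ or $x'_t>0$. Therefore, coordinate by coordinate,
$$|\mu-\mu'|\le P_u+P'_u+\sum_{v\ne u}|\hat r_v-\hat r'_v|\,(P_v+P'_v).$$
By faithfulness, the right side has norm at most $32\tau(1+\|\hat r-\hat r'\|_1)$. This proves the case $l\ge2$. If $l=1$, the sum over $v\ne u$ vanishes by Lemma 3.3. ∎

### 3.4 Truncation Threshold Selection

As in PMSJA, we search for the first threshold at which $E$ is small, and then release an upper bound on $E$. Algorithm 1 has two endings. The first is sample-only. The second computes (2) exactly in one scan of $T$.

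> **Algorithm 1: DP-CUT**
>
> **Input:** a $q$-sample $S$ and the parameters $q,\varepsilon,\delta,\beta,l,m,\Delta$.
>
> 1. Form $A$ and $B$ as in Section 3.1.
> 2. Set $\theta\leftarrow2+\frac{36}{\varepsilon_1}\ln\frac1\zeta+\mathrm{Lap}(12/\varepsilon_1)$.
> 3. For each candidate $\tau$ in increasing order:
>    - run the solver on (4), and obtain $\hat r$ and $E$ from (5);
>    - leave the loop if $E+\mathrm{Lap}(24/\varepsilon_1)\le\theta$, or if $\tau$ is the last candidate.
> 4. Set $\hat E\leftarrow\big(E+\frac6{\varepsilon_1}\ln\frac1\zeta+\mathrm{Lap}(6/\varepsilon_1)\big)_+$.
> 5. Set $\sigma\leftarrow3\kappa(\tau,\hat E)\sqrt{\ln(1/\zeta)}/\varepsilon_1$.
> 6. Finish in one of two ways.
>    - *Sample only.* Keep each copy of $t$ in $B$ with probability $x_t$. Let $Y_j$ be the number of survivors in group $j$ plus $\mathrm{Poi}(\sigma^2)$. Output $\hat F_j=(Y_j-\sigma^2)/\eta$ for each $j$.
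>    - *One scan.* Compute $\mu$ by (2), and output $\hat F=(\mu+\mathcal N(0,\sigma^2I))/\eta$.

### 3.5 Privacy and Utility Analysis

**Theorem 3.7.** *For every $q\in(0,1]$, both variants of Algorithm 1 are $(\varepsilon,\delta)$-DP at the user level. Let $L=\ln\frac{\log_2(2+\mathrm{DS})}{\beta\delta}$. With probability at least $1-\beta$, the sample-only variant satisfies*
$$\|\hat F-F(T)\|_2=O\left(\sqrt{\ln\frac1\beta}\left[\sqrt{\frac nq}+\frac{\sqrt{ld}\,L}{\varepsilon^{3/2}}\left(\mathrm{DS}+\frac{l^2}{q}\ln\frac m{\beta\delta}\right)\right]\right).$$
*Given the sample, its expected running time is $\tilde O(qn+d)$. The one-scan variant takes $O(ln)$ additional time and satisfies the same bound without the term $\sqrt{n/q}$. If $l=1$, then $\varepsilon^{3/2}$ can be replaced by $\varepsilon$ in both bounds.*

*Proof.* **Privacy.** Let $T,T'$ be neighbors with witness $u$. Couple their pilots so that $A^{-u}=A'^{-u}$. By Lemma 3.5, both are faithful except with probability $4\zeta$. Condition on such a pair. Each main sample keeps its Poisson law, because it is independent of its pilot.

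By Lemma 3.6 and Lemma 2.1(1, 2), the two laws of $(\tau,\hat E)$ are $(2\varepsilon_1,0)$-close. In the run on $T$, we have $\hat E\ge E$ except with probability $\zeta$. For each value of $(\tau,\hat E)$ with $\hat E\ge E$, Lemmas 3.6 and 3.1 show that the two laws of Step 6 are $(\varepsilon_1,\zeta)$-close. Integrating over $(\tau,\hat E)$ gives
$$\Pr[\hat F\in O\mid A]\le e^{3\varepsilon_1}\Pr[\hat F'\in O\mid A']+2\zeta$$
for every event $O$. Averaging over the coupling proves $(\varepsilon,6\zeta)$-DP, and $6\zeta\le\delta$.

**Utility.** We exclude seven events, each of probability at most $\beta/8$. The first is $|A|>N$.

Let $i^*$ be the least index with $\tau_{i^*}\ge3q\,\mathrm{DS}$. It exists because $\mathrm{DS}\le\Delta$. It satisfies $\tau_{i^*}\le\tau_0+6q\,\mathrm{DS}$ and $i^*=O(\log(2+\mathrm{DS}))$. Apply Lemma 3.4(2) with $k=\lceil\ln(m/\zeta)\rceil$. Outside a second event, every user has
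$$C_v(0)\le e(\eta\,\mathrm{DS}+2k)^2\le e\tau_{i^*}^2/9\le\tau_{i^*}^2/2.$$
At threshold $\tau_{i^*}$ we then have $\Psi_A(0)\le m2^{-p}\le1$, and so $E\le2$.

Outside four more events, the Laplace variables have the following magnitudes:

- at most $\frac{12}{\varepsilon_1}\ln\frac1\zeta$ in Step 2;
- at most $\frac{24}{\varepsilon_1}\ln\frac1\zeta$ at index $i^*$ in Step 3;
- $O(L/\varepsilon)$ at all earlier indices;
- $O(L/\varepsilon)$ in Step 4.

The test in Step 3 is therefore passed at some $\tau\le\tau_{i^*}$, and both $E$ and $\hat E$ are $O(L/\varepsilon)$. Consequently,
$$\frac\sigma\eta=O\left(\frac{\sqrt l\,L}{\varepsilon^{3/2}}\Big(\mathrm{DS}+\frac{\tau_0}q\Big)\right),$$
with $\varepsilon$ in place of $\varepsilon^{3/2}$ when $l=1$.

Since $0\le1-x_t\le\hat r(t)$, the truncation bias is
$$\|F(T)-\mu/\eta\|_2\le\sum_v\hat r_v\|F(T_v)\|_2\le8E\cdot\mathrm{DS}=O(L\cdot\mathrm{DS}/\varepsilon).$$

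It remains to bound $\|\hat F-\mu/\eta\|_2$. In the sample-only variant, $Y$ has total variance at most $\eta n+d\sigma^2$, and $\sigma^2\ge\ln(1/\beta)$. By Lemma A.1, outside a seventh event,
$$\|\hat F-\mu/\eta\|_2=O\left(\sqrt{\ln(1/\beta)}\,\big(\sqrt{n/q}+\sqrt d\,\sigma/\eta\big)\right).$$
In the one-scan variant, Gaussian concentration gives the same bound without $\sqrt{n/q}$.

**Time.** We have $\mathbf E|S|=qn$ and $\mathbf E(|A|+|B|)\le qn$. The solver of Lemma 3.3 is called $O(\log(2\Delta))$ times. ∎

**Comparison with DP-S4S.** Once $q\ge1/\mathrm{DS}$, the privacy term in Theorem 3.7 is independent of $q$ up to logarithms. DP-S4S has this property only for scalars.

The difference is not just one of analysis. Suppose every user has one tuple in each group, and $q\ge d^{-1/2}$. Noise proportional to a user's sampled contribution has scale $\mathrm{DS}/\sqrt q$ after rescaling. At constant $\varepsilon$, ours has scale $\tilde O(\mathrm{DS})$.

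**Comparison with PMSJA.** The one-scan variant with $q=1$ has error $\tilde O(\sqrt d\,(\mathrm{DS}+1)/\varepsilon^{3/2})$. This saves a factor of $\varepsilon^{-1/2}$ and replaces the QCQPs with a near-linear-time computation.

**Remark.** The standard coupling used above (see [3]) also settles a question in a footnote of [19]. Any user-level $(\varepsilon,\delta)$-DP mechanism stays $(\varepsilon,\delta)$-DP when run on a $q$-sample, because coupled samples of neighbors are neighbors.

In particular, one can run R2T on each group of the sample, with advanced composition. By Bernstein's inequality, each user's sampled contribution to a group is $\tilde O(q\,\mathrm{DS}+1)$. The error is thus $\tilde O(\sqrt{n/q}+d(\mathrm{DS}+1/q)/\varepsilon)$. This is the better sample-only choice when $d<1/\varepsilon$.

## 4 Limits of Sampling

Section 4.1 shows that a sample-only mechanism must pay for each of $\sqrt{n/q}$, $\mathrm{DS}$ and $1/q$. Section 4.2 applies this to scalar queries.

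### 4.1 Lower Bound

The term in $1/q$ is the least obvious one. A user with about $1/q$ tuples often appears in the sample with a single tuple. We construct random collections of $O(1/\varepsilon)$ such users whose samples imitate the addition of many single-tuple users. A private mechanism must nearly ignore the former, so it cannot count the latter. The construction uses moment matching, as in lower bounds for support size estimation [24, 25].

**Theorem 4.1.** *Let $0\le\delta\le\varepsilon\le1/4$ and $q\le1/2$. Let $D\in[1,\Delta]$ be an integer, let $n\ge d(D+1/q)/\varepsilon$, and let $m\ge2n$. Put $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$. For every sample-only $(\varepsilon,\delta)$-DP mechanism, there is a COUNT instance with $l=1$, at most $n$ tuples and $\mathrm{DS}\le D$ on which, with probability at least $1/7$, the $L_2$ error is*
$$\Omega\left(\sqrt{\frac nq}+\frac{\sqrt d}\varepsilon\left(D+\min\Big\{\frac{\Delta}{\Lambda^2},\frac1{q\Lambda}\Big\}\right)\right).$$

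*Proof.* Represent tuples as triples (user, group, slot) in $[m]\times[d]\times[\Delta]$. Before running the mechanism, randomly permute the users, and the slots of each user and group. This commutes with sampling and preserves privacy, the answer and the instance class. We may therefore assume that the mechanism sees only the multiset of the users' sampled count vectors.

Changing one user moves the output by at most $\varepsilon+\delta\le2\varepsilon$ in total variation (TV).

We use Assouad's argument in the following form. Suppose that instances $T^b$, for $b\in\{0,1\}^d$, have $F(T^b)=gb$. Suppose also that flipping one bit of $b$ moves the output by at most $1/2$ in TV. For uniform $b$, rounding $\hat F_j/g$ gets bit $j$ wrong with probability at least $1/4$. So at least $d/8$ bits are wrong with probability at least $1/7$, and the error is then $\Omega(g\sqrt d)$.

It suffices to prove each of the three terms separately.

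**The term in $D$.** For each $j$ with $b_j=1$, place $\lfloor1/(4\varepsilon)\rfloor$ users with $D$ tuples each in group $j$. The condition above holds with $g=\Omega(D/\varepsilon)$. The resulting bound is $\Omega(\sqrt d)$ at least, so it absorbs the rounding losses below.

**The term $\sqrt{n/q}$.** Compare $n-g$ and $n$ single-tuple users in one group, where $g\le n/2$. The mechanism sees $\mathrm{Bin}(n-g,q)$ or $\mathrm{Bin}(n,q)$. The first law is unimodal, with largest mass $O(1/\sqrt{nq})$, so shifting it by one costs that much in TV. The second is obtained from it by an independent shift of mean $gq$.

The distance is therefore at most $1/2$ for $g=\lfloor c\sqrt{n/q}\rfloor$, with $c$ a small constant. On one of the two instances, the error is at least $g/2$ with probability at least $1/4$.

**The last term.** We may assume $q\le1/8$, since otherwise the term in $D$ dominates. Put
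$$\Delta_0=\min\{\Delta,\lfloor\Lambda/q\rfloor\},\qquad J=12\Lambda,\qquad k=\frac1{8\varepsilon},\qquad g=\Big\lfloor\frac{k\Delta_0}{2J^2}\Big\rfloor.$$
Let $T^b$ have $g$ single-tuple users in each group with $b_j=1$. It has at most $n$ users. Fix $b$ and $b'$ that differ only in that $b_j=0$ and $b'_j=1$.

By Lemma A.2, there is a signed measure $\omega=\omega^+-\omega^-$ on $[0,1]$, with $\omega^+([0,1])+\omega^-([0,1])\le k$, such that
$$\int R\,d\omega=\frac g{\Delta_0}R'(0)\quad\text{for all polynomials $R$ of degree at most $J$.} \tag{7}$$
Draw a Poisson process with intensity $\omega^\pm$. For each of its points $y$, create a new user with $\mathrm{Bin}(\Delta_0,y)$ tuples in group $j$. Call the result $H^\pm$. We compare the samples of $T^b\cup H^+$ and $T^{b'}\cup H^-$.

In the latter, replace the $\mathrm{Bin}(g,q)$ sampled users that $T^{b'}$ has in group $j$ by $\mathrm{Poi}(gq)$ such users. This costs at most $q$ in TV (Lemma A.3). On each side, the numbers of users with exactly $1,2,\dots$ sampled tuples in group $j$ are now independent Poisson variables. Denote their mean vectors by $\lambda^+$ and $\lambda^-$.

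Take any $\phi:\mathbb Z_{\ge0}\to[-1,1]$ with $\phi(0)=0$. Let $\phi_i$ be its $i$-th forward difference at 0, so that $\phi_1=\phi(1)$ and $|\phi_i|\le2^i$. Newton's expansion of $\mathbf E\,\phi(\mathrm{Bin}(\Delta_0,qy))$ gives
$$\sum_{i\ge1}\phi(i)(\lambda^+_i-\lambda^-_i)=\int\sum_{i\ge1}\binom{\Delta_0}i(qy)^i\phi_i\,d\omega(y)-gq\,\phi(1).$$
By (7), the terms with $i\le J$ cancel $gq\,\phi(1)$. The remaining terms have total magnitude at most
$$k\sum_{i>J}(2e\Lambda/i)^i\le k2^{-J}\le\varepsilon^{11}.$$
Hence $\|\lambda^+-\lambda^-\|_1\le\varepsilon^{11}$. This also bounds the TV distance between the two Poisson vectors.

To respect the bound $m$, keep at most $n$ users of each $H^\pm$. By Markov's inequality, this costs at most $k/n\le q/8$ in total. Finally, privacy lets us remove $H^+$ and $H^-$ at a total cost of $2\varepsilon k=1/4$. The outputs on $T^b$ and $T^{b'}$ are thus within
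$$q+\varepsilon^{11}+q/8+1/4\le1/2$$
in TV. Assouad's argument gives error $\Omega(g\sqrt d)$, as required. ∎

For $\Delta\ge1/q$, Theorems 3.7 and 4.1 match up to logarithmic factors when $l=1$, and also for any fixed $l$ when $\varepsilon$ is constant. For fixed $l$ in general, the remark in Section 3.5 limits the gap to $\min\{\sqrt d,\varepsilon^{-1/2}\}$.

### 4.2 Scalar Queries at Low Sample Rates

The proof of (1) in [19] uses a Chernoff bound whose stated range requires $q\tau^*\ge\frac14\ln(3m/\beta)$. Theorem 4.1 shows that some such restriction is necessary, whatever sample-only mechanism is used. Take $d=D=1$, $q=\varepsilon$, $n=\Delta=\lceil2/\varepsilon^2\rceil$ and $m=2n$. Then (1) would give error $\tilde O(\varepsilon^{-3/2})$, whereas the lower bound is $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$.

Each noisy estimate in DP-S4S has noise scale at least $1/(q\varepsilon)$ after rescaling. One might therefore expect that the factor $1/\Lambda$ in Theorem 4.1 can be removed. The next result, proved in Appendix B.3, shows that it cannot. It uses a polynomial estimator in the spirit of [25].

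**Lemma 4.2.** *Let $d=l=1$ and $\varepsilon\le e^{-4}$. There is a sample-only mechanism that is $(\varepsilon,0)$-DP for every $\Delta$. On instances with $q\,\mathrm{DS}\le1/\ln^2(1/\varepsilon)$, its root mean squared error is*
$$O\left(\sqrt{\frac nq}+\frac1{q\varepsilon\ln(1/\varepsilon)}+nq\,\mathrm{DS}\ln\frac1\varepsilon\right).$$

Suppose that $n=\lceil2/(q\varepsilon)\rceil$, $qD\le1/\ln^2(1/\varepsilon)$ and $\Delta\ge\Lambda/q$. The middle term then dominates. In this regime, the optimal sample-only error is $\Theta\big(1/(q\varepsilon\ln(1/\varepsilon))\big)$.

## 5 Conclusion

For vector SJA queries, sampling join tuples need not multiply the privacy noise. Up to logarithms, it adds $1/q$ to the downward sensitivity, and this addition is unavoidable. The separate sampling error $\sqrt{n/q}$ disappears with one scan of the join.

Two questions remain. The first is whether $\varepsilon^{-3/2}$ can be reduced to $\varepsilon^{-1}$ when tuples have several contributors. The second is whether the constants can be lowered enough for collision-based truncation to compete in practice.

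## A Useful Lemmas

**Lemma A.1 (Vector Bernstein Inequality [18]).** *Consider independent, centered random vectors in $\mathbb R^d$, each of norm at most 1, with total variance at most $V$. With probability $1-\beta$, their sum has norm $O(\sqrt{V\ln(2/\beta)}+\ln(2/\beta))$.*

By taking binomial limits, the same bound holds for a centered vector of independent Poisson variables whose means sum to at most $V$.

**Lemma A.2.** *For every $J\ge1$, there is a signed measure on $[0,1]$, of total variation norm at most $2J^2$, against which every polynomial $R$ of degree at most $J$ integrates to $R'(0)$.*

*Proof.* Markov's polynomial inequality gives $|R'(0)|\le2J^2\max_{[0,1]}|R|$. Extend the functional $R\mapsto R'(0)$ to $C[0,1]$ by Hahn–Banach, and apply the Riesz representation theorem. ∎

**Lemma A.3 (Poisson Approximation [4]).** *The TV distance between $\mathrm{Bin}(g,q)$ and $\mathrm{Poi}(gq)$ is at most $q$.*

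**Lemma A.4 (Laguerre Polynomials [23]).** *The polynomials $\mathcal L_s(x)=\sum_i\binom si\frac{(-x)^i}{i!}$ satisfy $\mathcal L_s'=-\sum_{i<s}\mathcal L_i$. For $x\ge0$, they satisfy $|\mathcal L_s(x)|\le e^{x/2}$.*

## B Proofs

### B.1 Proof of Lemma 3.3

We take gradient steps that are small in $L_\infty$, so that the Hessian stays under control along each step. Similar ideas appear in [2, 7].

**Curvature.** Write $c_z=C_z/\tau^2$, $G=\sum_zc_z^p$ and $g_u=-\partial_uG\ge0$. Each argument of $h$ in (4) is a linear form whose coefficients are nonnegative and sum to at most $2l$. By (3),
$$\sum_v|\partial_vc_z|\le2lp\,c_z,\qquad \sum_v|\partial_u\partial_vc_z|\le2lp\,|\partial_uc_z|.$$
Since $g_u=\sum_zp\,c_z^{p-1}|\partial_uc_z|$, the chain rule gives
$$\sum_v|\partial_u\partial_vG|\le Kg_u,\qquad K=2lp^2. \tag{8}$$

**Iteration.** Start with $r_u=2$ for every user in the pilot. If $|A|\le N$, then $\Psi_A(r)\le5m$ at this point. Put $\gamma_u=\partial_u\Psi_A=1+r_u-g_u$ and $b_u=g_u+3$, so that $|\gamma_u|\le b_u\le|\gamma_u|+6$. Repeat the following simultaneous update $\lceil56K\ln(5m)\rceil$ times:
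$$r_u^+=\text{the projection of }\ r_u-\frac{\gamma_u}{2Kb_u}\ \text{ onto }[0,2].$$
When $l=1$, the update of $r_u$ involves only the points of $u$. The number of iterations is public, which proves the last claim of the lemma.

**Convergence.** The step $s=r^+-r$ has $\|s\|_\infty\le1/(2K)$. By (8) and Grönwall's inequality, each $g_u$ grows by a factor of at most $e^{1/2}<2$ along the step. The row sum bound (8) then gives $\nabla^2\Psi_A\preceq2K\operatorname{diag}(b)$ on the whole segment. Hence
$$\Psi_A(r^+)-\Psi_A(r)\le\sum_u(\gamma_us_u+Kb_us_u^2), \tag{9}$$
and each $s_u$ minimizes its summand over feasible steps.

Let $r^*$ be the minimizer. Put $y=r^*-r$ and $a_u=-\gamma_uy_u-y_u^2/2$. Strong convexity gives $\Psi_A(r)-\Psi_A(r^*)\le\sum_ua_u$. We claim that the $u$-th summand of (9) is at most $-a_u/(56K)$.

If $a_u\le0$, compare with the step 0. Otherwise $\gamma_uy_u<0$ and $|y_u|\le\min\{2,2|\gamma_u|\}$, so $b_u|y_u|\le14|\gamma_u|$. The feasible step $y_u/(28K)$ then has value at most
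$$-\frac{|\gamma_uy_u|}{56K}\le-\frac{a_u}{56K}.$$
This proves the claim. Each iteration therefore multiplies the optimality gap by at most $1-1/(56K)$, and the final gap is at most 1.

**Cost of an iteration.** For each point $a$, form the polynomial
$$\Phi_a(X)=\sum_{i<p}\Pr[Z_{r(a)}=i]\,X^i.$$
For each user $z$ and each group $j$ in which $z$ has points, let $\Sigma_{z,j}$ be the sum of $\Phi_a$ over those points. Fix one such point $a$. For $i<p$, the coefficient of $X^i$ in $\Phi_a\cdot(\Sigma_{z,j}-\Phi_a)$ is
$$\sum_{a'}\Pr[Z_{r(a)+r(a')}=i],$$
where $a'$ ranges over the points that collide with $a$ at $z$.

Both $h$ and $|h'|$ are fixed linear combinations of these probabilities. So $O(p^2)$ operations give
$$H_{a,z}=\sum_{a'}h(r(a)+r(a')),\qquad H'_{a,z}=\sum_{a'}|h'(r(a)+r(a'))|.$$
From these values,
$$C_z=\sum_{a:\,z\in U(a)}H_{a,z},\qquad g_u=\frac{2p}{\tau^2}\sum_{a:\,u\in U(a)}\ \sum_{z\in U(a)}c_z^{p-1}H'_{a,z}.$$
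The inner sum is computed once per point. The objective and its gradient thus take $O(lp^2|A|)$ operations, which gives the stated total. ∎

### B.2 Proof of Lemma 3.4

(1) We show that for $Y\sim\mathrm{Poi}(\lambda)$ with $\lambda\le\nu$,
$$\mathbf E\,e^{-Y(Y-1)/\nu}\le e^{-\lambda^2/(16\nu)}. \tag{10}$$

If $\lambda\le2$, then $\Pr[Y\ge2]\ge e^{-2}\lambda^2/2\ge\lambda^2/16$. Also $1-e^{-2/\nu}\ge1/\nu$. The left side of (10) is therefore at most $1-\lambda^2/(16\nu)$.

If $\lambda>2$, use $Y(Y-1)\ge\lambda Y-(\lambda+1)^2/4\ge\lambda Y-9\lambda^2/16$. The left side of (10) is at most
$$\exp\Big(\frac{9\lambda^2}{16\nu}-\lambda(1-e^{-\lambda/\nu})\Big).$$
This gives (10), because $1-e^{-y}\ge\frac{10}{16}y$ on $[0,1]$.

Multiplying (10) over the coordinates yields $\mathbf Ee^{-X/\nu}\le e^{-\nu/16}$. Markov's inequality proves (1).

(2) Regard $Y_j$ as the number of points of a Poisson process in group $j$. Then $X^k$ counts sequences of $k$ ordered pairs, each consisting of distinct points in a common group. Classify these sequences by the pattern of equalities among their $2k$ points. A pattern is a loopless directed multigraph with $k$ labeled edges and no isolated vertices.

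By the Poisson factorial moment formula, the expected number of sequences with a given pattern is a product over its connected components. A component with $c\ge2$ vertices contributes $\sum_j\lambda_j^c\le\nu^c$. Equality holds when there is a single group of mean $\nu$. Hence $\mathbf EX^k\le\mathbf EY^{2k}$ for $Y\sim\mathrm{Poi}(\nu)$.

The identity $\mathbf EY^i=\nu\,\mathbf E(Y+1)^{i-1}$ and Minkowski's inequality give $\mathbf EY^i\le(\nu+i)^i$ by induction. Thus $\mathbf EX^k\le(\nu+2k)^{2k}$, and Markov's inequality proves (2). ∎

### B.3 Proof of Lemma 4.2

Form $A$ and $B$ as in Section 3.1, and let $M_u$ be the total number of points of user $u$ in both. Since $l=1$, the variables $M_u$ are independent, with law $\mathrm{Poi}(\lambda_u)$ for $\lambda_u=qF(T_u)$. Put
$$s=\Big\lfloor\tfrac14\ln\tfrac1\varepsilon\Big\rfloor\ge1,\qquad b=\frac6{s\varepsilon},\qquad \psi(i)=\frac{1-\binom si(-2)^i}{2s+1}.$$
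The mechanism outputs $\big(\sum_u\psi(M_u)+W\big)/q$, where $W$ has density $\varphi(z)\propto\operatorname{sech}(z/b)$. As $\psi(0)=0$, only sampled users contribute.

For $M\sim\mathrm{Poi}(\lambda)$, we have
$$\bar\psi(\lambda):=\mathbf E\psi(M)=\frac{1-e^{-\lambda}\mathcal L_s(2\lambda)}{2s+1}.$$
Thus $\bar\psi(0)=0$ and $\bar\psi'(0)=1$. By Lemma A.4, for every $\lambda\ge0$,
$$|\bar\psi(\lambda)|\le\frac1s,\qquad |\bar\psi''(\lambda)|\le\frac{1+4s+4\binom s2}{2s+1}\le2s+1.$$

**Privacy.** We have $9^ss^2\le e^{4s}\le1/\varepsilon$, and so $|\psi|\le3^s\le b$. The density satisfies $|\varphi'|\le\varphi/b$ and $|\varphi''|\le\varphi/b^2$. For all $z$ and $\lambda$, Taylor's theorem gives
$$\left|\frac{\mathbf E\,\varphi(z-\psi(M))}{\varphi(z)}-1\right|\le\frac1{sb}+\frac{e\,9^s}{2b^2}\le\frac\varepsilon4.$$
Condition on the counts of all users other than the witness. The output densities on the two neighbors then have ratio at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$.

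**Error.** Since $|\bar\psi(\lambda)-\lambda|\le(2s+1)\lambda^2/2$, the bias is $O(s\,nq\,\mathrm{DS})$.

For $i\ge1$ we have $|\psi(i)|\le(2s)^{i-1}$. Hence $\mathbf E\psi(M_u)^2\le\lambda_ue^{4s^2\lambda_u}$, which is $O(\lambda_u)$ by the assumption on $q\,\mathrm{DS}$. The sum over users therefore contributes variance $O(n/q)$ to the output. Finally, $W/q$ has standard deviation $O(1/(q\varepsilon s))$. ∎
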